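\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage{algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Tf}{T_{\mathrm{fwd}}}
\newcommand{\Tr}{T_{\mathrm{rev}}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\one}{\mathbf{1}}

\title{\bfseries Random Causal Mechanisms Are One-Way for Gradient Descent:\\
A Superpolynomial Gap in Convergence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

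\begin{document}
\maketitle

\begin{abstract}
Tamim proposed that a network learns to predict effect from cause in fewer gradient steps than it needs for the opposite task, whatever the architecture. We prove a superpolynomial version of this claim for high-dimensional additive noise models with random mechanisms. Let each effect be a Gaussian process function of $k$ causes plus Gaussian noise of fixed size. Training uses squared-loss gradients on large fresh mini-batches, with a perturbation that may be far below the sampling error. Then a two-layer network learns the causal direction in $e^{O(k)}$ steps. In the anticausal direction, every architecture with every optimizer stays at the loss of a constant predictor for $e^{\Omega(k^2/\log k)}$ steps, although the best possible anticausal loss tends to zero. When $k$ is logarithmic in the dimension, this separates polynomial from superpolynomial time. No complexity-theoretic or landscape assumption is used, and the exponent $k^2$ is optimal up to logarithms. The proof shows that high-order interactions are invisible to reverse gradients (Lemma~\ref{lem:high}), that low-order interactions depend on a short summary of the mechanism (Lemma~\ref{lem:low}), and that a gradient step reveals almost nothing beyond this summary (Lemma~\ref{lem:step}). For injective random polynomial mechanisms of degree $p$ in dimension $d$, the gap is $d^{O(p)}$ against $d^{\Omega(p^2)}$.
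\end{abstract}

\section{Introduction}

Is it harder to learn causes from effects than effects from causes? Experience suggests so. Rendering a scene is easier than reconstructing it from a photograph. Simulating a seismic wave is easier than inferring the rock that it crossed. Yet both prediction tasks are trained on the same pairs $(X,Y)$, and it is not clear what in the data would make one of them slow.

Tamim~\cite{tamim} turned this intuition into a criterion, \emph{Causal Computational Asymmetry} (CCA). One trains both regressions with the squared loss, records the numbers of steps $\Tf$ and $\Tr$ needed to reach a threshold, and declares the quicker direction causal. That paper argues that the gap belongs to the data and does not depend on the network or the optimizer. It treats scalar variables, assumes a local Polyak--\L{}ojasiewicz condition, and lists the high-dimensional case as its first open question. Its argument also relies on the reverse task having the higher loss floor, which can fail (\S\ref{sec:boundary}).

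A computational asymmetry should mean more than a difference of floors. The reverse task should be solvable, and no choice of network should solve it quickly. We prove that this happens for typical mechanisms drawn from a standard prior.

\begin{tcolorbox}[colback=blue!4,colframe=blue!50!black,title=\textbf{The Central Idea}]
A squared-loss gradient can depend on the input in any way, but it is affine in the target.

\smallskip
A forward gradient can therefore look at \emph{many causes and one effect}. That is the shape of a structural equation, so forward training can read off the mechanism.

\smallskip
A reverse gradient looks at \emph{one cause and many effects}. For a random mechanism, this view contains only a short summary, and the summary is useless for prediction.
\end{tcolorbox}

\subsection{Contributions}

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{A lower bound for all gradient learners} (Theorem~\ref{thm:lower}). It holds for random mechanisms that satisfy a decorrelation condition. The learner may use any number of parameters and unlimited computation between steps.
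\item \textbf{The asymmetry theorem} (Theorem~\ref{thm:main}). For Gaussian process mechanisms with $k$ parents, $\Tf\le e^{O(k)}$ and $\Tr\ge e^{\Omega(k^2/\log k)}$, while the reverse task has the lower floor. Under worst-case gradient errors the reverse bound becomes doubly exponential in $k$ (Corollary~\ref{cor:adv}).
\item \textbf{Injective mechanisms} (Theorem~\ref{thm:poly}). Random polynomial maps give a polynomial gap of arbitrarily large degree.
\item \textbf{Boundary conditions} (\S\ref{sec:boundary}). The exponent $k^2$ is sharp up to logarithms, and the lower bound is false for exact single-example gradients.
\end{enumerate}

\subsection{Organization}

\S\ref{sec:background} reviews earlier work, and \S\ref{sec:framework} defines the data and the learners. \S\ref{sec:asym} proves the lower bound from three lemmas and states the main results. \S\ref{sec:support} proves the upper bounds and computes the floors. \S\ref{sec:discussion} discusses the scope of the results.

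\section{Background and Related Work}\label{sec:background}

\subsection{Additive Noise and Regression Error}

In an additive noise model the effect is a function of the cause plus independent noise. Such a model typically has no counterpart in the opposite direction~\cite{hoyer}. Bl\"obaum et al.~\cite{reci} compare the optimal regression errors in the two directions when the noise is small. These results concern the distribution and do not bound training time.

\subsection{Learning Speed and Computational Arrows}

Bengio et al.~\cite{bengio} use the speed of adaptation after an intervention as a causal signal. Le Priol et al.~\cite{lepriol} analyze it for categorical and normal models by comparing upper bounds on convergence. Kilbertus, Parascandolo and Sch\"olkopf~\cite{kilbertus} argue that strong anticausal generalization requires search through a causal model. Papadopoulos, Wenger and Hongler~\cite{arrows} find that language models learn better forwards than backwards. They explain this with synthetic languages based on factoring and on sparse matrices.

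Our sparse model is a smooth and noisy relative of Goldreich's candidate one-way function~\cite{goldreich}. The one-wayness of that function is a conjecture about algorithms that know the function. We prove a theorem about algorithms that must learn it from gradients.

\subsection{Gradient Lower Bounds and the Position of This Work}

Unconditional lower bounds for gradient methods usually pass through statistical queries~\cite{kearns}, or through correlational queries in the case of the squared loss~\cite{bf,goel}. The noisy gradient model follows Abbe and Sandon~\cite{as}. Abbe et al.~\cite{akmss} show that mini-batch SGD with batch size $b$ reduces to statistical queries when its precision is somewhat coarser than $b^{-1/2}$. They also show that it can simulate any sample-based learner when the precision is finer than $1/(8b)$.

The usual hardness argument hides a planted structure so well that the data look like a null model~\cite{goel,fpv}. That is not available here. A cause and its child have correlation of size $e^{-\Theta(k)}$, which is visible at the precision where forward training succeeds. We must allow information to leak and show that the leak does not help.

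Two ingredients are borrowed. Controlling adaptive queries through a short description comes from adaptive data analysis~\cite{dwork}. Comparing Gaussian convolutions through their moments is standard in mixture estimation~\cite{wuyang}. To our knowledge, Theorem~\ref{thm:main} is the first unconditional, architecture-independent separation of causal and anticausal training time for random smooth mechanisms.

\section{The Training Framework}\label{sec:framework}

\subsection{Data}

Fix $\sigma\in(0,1)$ and put $\rho=\sqrt{1-\sigma^2}$. The cause is $X\in\RR^d$, and the effect $Y\in\RR^m$ is
\begin{equation}\label{eq:anm}
Y_j=\rho f_j(X)+\sigma\varepsilon_j,\qquad \varepsilon\sim\mathcal N(0,I_m).
\end{equation}
The $f_j$ are independent, centered, measurable Gaussian processes with covariances $\kappa_j$, where $\kappa_j(x,x)=1$. The objects $f$, $X$ and $\varepsilon$ are independent. The mechanism $f$ is drawn once and then generates all the data. We write $\E_f$ and $\PP_f$ for averages over the data with $f$ fixed. The symbol $|\cdot|$ is the Euclidean norm, and logarithms are natural.

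\begin{definition}[Sparse model]\label{def:sparse}
Let $X\sim\mathcal N(0,I_d)$ and $\kappa_j(x,x')=\exp(-|x_{S_j}-x'_{S_j}|^2/2)$. The parent sets $S_j\subseteq[d]$ are arbitrary subject to three conditions:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item each set has $k$ elements, and any two sets share at most $\log k$ elements;
\item every cause lies in the same number $mk/d$ of sets, and $\log^2k\le m/d\le k^9$;
\item $d+m\le 2^{k/8000}$.
\end{enumerate}
\end{definition}

This unit-bandwidth prior is a common way to generate benchmarks for causal discovery~\cite{lachapelle}. For an explicit graph, take a prime $Q\in[k,2k]$ and index the causes by $[k]\times\mathbb F_Q$. Take one effect for each polynomial $\pi(u)=c_2u^2+c_1u+c_0$ over $\mathbb F_Q$ with $c_2$ in a fixed set of size $\lceil\log^2k\rceil$. Give it the parents $(u,\pi(u))$ for $u\in[k]$. We call this the \emph{parabola graph}. Disjoint copies of it give examples with $k=\Theta(\log d)$.

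\subsection{Learners}

A learner predicts a target $V\in\RR^n$ from an input $U$, with loss
\[
\Loss(h)=n^{-1}\,\E_f|h(U)-V|^2 .
\]
The forward task has $(U,V)=(X,Y)$ and the reverse task has $(U,V)=(Y,X)$. The \emph{floor} is $\Loss^*=\inf_h\Loss(h)$.

\begin{definition}[Gradient learner]\label{def:learner}
Fix a batch size $b$ and a perturbation level $\nu$. At each step the learner chooses a parametric model and a parameter value, as any measurable function of earlier answers and private randomness. Let $h$ be the resulting predictor and $J(u)\in\RR^{n\times P}$ its Jacobian in the parameters. We require that
\[
B=\sup_u\|J(u)\|_{\mathrm{op}}\,(1+|h(u)|)
\]
be positive and finite. The learner receives
\begin{equation}\label{eq:answer}
\frac1b\sum_{s=1}^bJ(U_s)^\top\bigl(h(U_s)-V_s\bigr)+\nu B\,\xi,\qquad \xi\sim\mathcal N(0,I_P),
\end{equation}
computed on fresh samples. Its convergence time at threshold $\tau$ is the first step whose predictor has loss at most $\tau$.
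\end{definition}

This includes SGD, momentum, RMSProp and Adam, with any initialization, schedule, depth and width. The learner may know the graph, the law of $X$ and the prior of $f$. The factor $B$ prevents it from removing the perturbation by rescaling. For a fixed-depth tanh or ReLU network of polynomial size with polynomially bounded weights and clipped inputs, $B$ is polynomial.

\subsection{The Forward Learning Algorithm}

The upper bound uses one pruning step followed by SGD on a two-layer network with random Fourier features~\cite{rr}. The algorithm is not told the graph, and it can be run in either direction.

\begin{algorithm}[h]
\caption{Prune, then train}\label{alg}
\begin{algorithmic}[1]
\STATE Request the gradient of $h(u)=\Theta\tanh(u)$ at $\Theta=0$, with $\tanh$ applied coordinatewise.
\STATE Let $\hat S_j$ be the set of $i$ for which entry $(j,i)$ of the answer exceeds $e^{-3k}$ in absolute value.
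\STATE Put $W=\lceil e^{19k}\rceil$. For each $j$, draw standard Gaussian vectors $\omega_1,\dots,\omega_W$ and set
$\phi_j(u)=W^{-1/2}\bigl(\cos(\omega_a\cdot u_{\hat S_j}),\,\sin(\omega_a\cdot u_{\hat S_j})\bigr)_{a\le W}$.
\STATE Train $h_j(u)=\theta_j\cdot\phi_j(u)$ from $\theta=0$ by $W$ steps of SGD with step size $1$.
\end{algorithmic}
\end{algorithm}

\section{Superpolynomial Computational Asymmetry}\label{sec:asym}

\subsection{Intuition Before the Math}

A single effect says very little about a single cause, because the other $k-1$ parents scramble it. An interaction among $s$ effects says less still: its signal has size $e^{-\Omega(ks)}$. At any given precision, the reverse learner therefore sees interactions only up to some order $\ell$.

The visible interactions can be listed. For $\ell$ a small multiple of $k/\log k$, the list is much shorter than a description of the mechanism. Knowing the list leaves the mechanism almost as random as before, so the learner cannot use it to aim later gradients. The three lemmas make these steps precise.

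\subsection{Formal Setup}

The lower bound holds for every model~\eqref{eq:anm} that satisfies the following conditions, with parameters $M$, $N$, $\Delta\ge1$ and an integer $\ell$.

\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*,itemsep=2pt]
\item \textbf{Standardized cause.} $\E X_i=0$, $\E X_i^2=1$ and $\E e^{X_i^2/M^2}\le2$ for all $i$.
\item \textbf{Decorrelation.} For all $s\le\ell$, distinct $j_1,\dots,j_s$, and points $z_1,\dots,z_s$ in the support of $X$,
\[
\PP\bigl(|\kappa_{j_t}(X,z_t)|>1/N\text{ for all }t\le s\bigr)\le N^{-s}.
\]
\item \textbf{Dependency degree.} There is a graph of maximum degree at most $\Delta$ on the $d+m$ variables $X_i$, $f_j(X)$ such that, for each fixed $f$, disjoint groups of variables with no edge between them are independent. The value $\Delta=d+m$ is always allowed.
\item \textbf{Sizes.} $d+m\le N^{1/1000}$ and $2\le\ell\le\log N/\bigl(100\log(\Delta\log N)\bigr)$.
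\end{enumerate}

Throughout this section, $N$ exceeds a constant depending only on $\sigma$ and $M$. We put $R=\log N$ and $X_0=1$. For $I\in\{0,\dots,d\}^r$, let $X^I=X_{I_1}\cdots X_{I_r}$. By (A1), $\E X_i^{2r}\le2\,r!\,M^{2r}$ for $i\ge1$. Since $\ell\le R/100$, H\"older's inequality gives
\begin{equation}\label{eq:mom}
\|X_i\|_{L^\ell}\le R,\qquad \|X^I\|_{L^2}\le R^\ell\quad(r\le\ell).
\end{equation}

\textbf{Interaction order.} Let $\gamma=\mathcal N(0,I_m)$, and let $E_j$ average coordinate $j$ of a function against $\mathcal N(0,1)$. A function $h:\RR^m\to[-1,1]$ has the Hoeffding decomposition
\[
h=\sum_{A\subseteq[m]}h_A,\qquad h_A=\prod_{j\in A}(\mathrm{Id}-E_j)\prod_{j\notin A}E_j\,h .
\]
The component $h_A$ depends only on $y_A$, has mean zero in each of these coordinates, and is bounded by $2^{|A|}$. We say that $h$ has \emph{order at least $s$} if $h_A=0$ whenever $|A|<s$. Write $h^\lo=\sum_{|A|<\ell}h_A$ and $h^\hi=h-h^\lo$. Then $h^\hi$ has order at least $\ell$, and $|h^\hi|\le(4m)^\ell$.

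\textbf{Standard facts.} We use three.
\begin{enumerate}[label=\textbf{(F\arabic*)},leftmargin=*,itemsep=2pt]
\item \emph{Gaussian hypercontractivity}~\cite[Ch.~11]{odonnell}. The operator $O_tg(y)=\E g(ty+\sqrt{1-t^2}\,\xi)$, with $\xi$ standard Gaussian, multiplies Hermite polynomials of degree $r$ by $t^r$. Under the standard Gaussian measure, $\|O_tg\|_q\le\|g\|_2$ if $q\ge2$ and $t^2\le1/(q-1)$.
\item \emph{Gaussian shifts.} In any dimension, the standard Gaussian density satisfies
\[
\varphi(z-u)=\sum_{r<D}\langle u^{\otimes r},p_r(z)\rangle+e_D(u,z),
\]
where $\|\langle A,p_r\rangle\|_{L^1}\le|A|/\sqrt{r!}$ for every tensor $A$, and $\|e_D(u,\cdot)\|_{L^1}\le|u|^D/\sqrt{D!}$. This is Taylor's formula, combined with Cauchy--Schwarz and the orthogonality of Hermite polynomials.
\item \emph{The little Grothendieck inequality}~\cite[\S5]{pisier}. Let $\mathcal T$ be a bounded linear map from the bounded measurable real functions, with the supremum norm, to a Hilbert space. Then $\sum_a\|\mathcal Tv_a\|^2\le\frac\pi2\|\mathcal T\|^2\sup_y\sum_av_a(y)^2$ for every finite family $(v_a)$.
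\end{enumerate}

\subsection{The Three Lemmas}

\begin{lemma}[High-Order Interactions Are Invisible]\label{lem:high}
Let $1\le s\le\ell$ and $\E w(X)^2\le1$. Let $H:\RR^m\to[-1,1]$ have order at least $s$. Then, over the draw of $f$,
\[
\PP\Bigl(\bigl|\E_f[w(X)H(Y)]\bigr|>9N^{-s/64}\Bigr)\le\exp(-N^{1/4}).
\]
\end{lemma}

\textit{Why this matters.} The failure probability is so small that the bound survives conditioning on any short description of $f$. A variance bound would not survive this.

\begin{proof}
Let $Z=\E_f[w(X)H(Y)]$, and let $q$ be the largest even integer not exceeding $N^{1/4}$. Take $q$ samples $(x_a,Y^a)$ that share the same $f$ and are otherwise independent. Then
\begin{equation}\label{eq:replica}
\E Z^q=\E\Bigl[\prod_aw(x_a)\cdot\Psi\Bigr],\qquad
\Psi=\E\Bigl[\prod_aH(Y^a)\Bigm|x_1,\dots,x_q\Bigr].
\end{equation}
Call the pair $(a,j)$ \emph{linked} if $|\kappa_j(x_a,x_{a'})|>1/N$ for some $a'\ne a$, and \emph{free} otherwise. Call sample $a$ \emph{crowded} if $(a,j)$ is linked for at least $s/2$ values of $j$. Let $\mathcal B$ be the event that more than $q/2$ samples are crowded.

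\textit{Step 1 (Crowding is rare).} A crowded sample has at least $u=\lceil s/4\rceil$ coordinates linked to earlier samples, or at least $u$ coordinates linked to later samples. Given $x_1,\dots,x_{a-1}$, condition (A2) and a union bound show that the first alternative has probability at most $(mq/N)^u\le N^{-s/8}$. The same bound holds for the second alternative when the samples are revealed in the opposite order. On $\mathcal B$, one of the alternatives occurs for more than $q/4$ samples. A union bound over the set of these samples gives
\[
\PP(\mathcal B)\le2^{q+1}N^{-sq/32}.
\]

\textit{Step 2 (Free coordinates are almost pure noise).} Fix $x_1,\dots,x_q$ and put $\eta=q/N\le\sigma^2$. The vectors $(Y_j^a)_{a\le q}$ are centered Gaussian and independent over $j$. The $j$th covariance matrix is $C=\rho^2(\kappa_j(x_a,x_{a'}))_{a,a'}+\sigma^2I$, which has unit diagonal.

Let $\Pi$ be the coordinate projection onto those $a$ for which $(a,j)$ is free. The off-diagonal entries of $C$ that lie in a free row or column form a matrix of operator norm at most $\eta$. Deleting them leaves an identity block on the free indices and a block that is at least $\sigma^2I$ on the others. Hence $C-(1-\eta)\Pi$ is positive semidefinite. We may therefore realize the joint law as
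\[
Y^a_j=\sqrt\eta\,G^a_j+\sqrt{1-\eta}\,\xi^a_j\ \text{ for free pairs},\qquad Y^a_j=G^a_j\ \text{ for linked pairs}.
\]
Here the $\xi^a_j$ are independent standard Gaussians, independent of $G$, and each vector $G^a$ has law $\gamma$. Let $H_a$ be the result of applying $O_{\sqrt\eta}$ to $H$ in the free coordinates of sample $a$. Averaging over $\xi$ and applying H\"older's inequality,
\[
|\Psi|=\Bigl|\E\prod_aH_a(G^a)\Bigr|\le\prod_a\|H_a\|_{L^q(\gamma)}.
\]

\textit{Step 3 (Noise damps high orders).} Every factor is at most $1$. Suppose that $a$ is not crowded, and fix the values of its linked coordinates. As a function of the free coordinates, $H$ is bounded by $1$ and contains only Hermite degrees at least $s/2$. Write $O_{\sqrt\eta}=O_{1/\sqrt q}\,O_{\sqrt{q\eta}}$, apply (F1), and integrate over the linked coordinates. Since $q\eta\le N^{-1/2}$, this gives
\[
\|H_a\|_{L^q(\gamma)}\le(q\eta)^{s/4}\le N^{-s/8}.
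\]
Thus $|\Psi|\le N^{-sq/16}$ outside $\mathcal B$, and $|\Psi|\le1$ always. Cauchy--Schwarz in~\eqref{eq:replica} yields
\[
\E Z^q\le N^{-sq/16}+\PP(\mathcal B)^{1/2}\le\bigl(3N^{-s/64}\bigr)^q.
\]
By Markov's inequality, the probability in the statement is at most $3^{-q}\le\exp(-N^{1/4})$.
\end{proof}

Call $f$ \emph{tame} if $\PP_f(|f_j(X)|>R)\le e^{-R^2/4}$ for every $j$. Each $f_j(x)$ is standard Gaussian, so by Markov's inequality $f$ fails to be tame with probability at most $2me^{-R^2/4}$.

\begin{lemma}[Low-Order Interactions Have a Short Summary]\label{lem:low}
There is a function $\Lambda(f)$ with at most $\exp(N^{1/8})$ values. It takes a special value $\bot$ exactly when $f$ is not tame, and $\Lambda(f)=\Lambda(f')\ne\bot$ implies
\[
\bigl|\E_f[X^Ih^\lo(Y)]-\E_{f'}[X^Ih^\lo(Y)]\bigr|\le N^{-\ell}
\]
for all $h:\RR^m\to[-1,1]$ and all monomials $X^I$ of degree at most $\ell$.
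\end{lemma}

\textit{Why this matters.} The same summary serves every test function $h$. It therefore covers every network that the learner might try.

\begin{proof}
\textit{Step 1 (Reduction to moments).} Let $f$ be tame and put $D=\lceil R^3\rceil$. Let $\psi(u,\cdot)$ be the density of $\mathcal N(\rho u,\sigma^2)$. Define
\[
\tilde\psi(u,y)=\one_{|u|\le R}\sum_{r<D}u^r\psi_r(y),
\]
where the sum is the Taylor polynomial of $\psi$ in $u$. By (F2), $\sum_r\|\psi_r\|_{L^1}$ is at most a constant $C_\sigma\ge1$. Also $(R/\sigma)^D/\sqrt{D!}\le2^{-D}$, so
\[
\|\psi(u,\cdot)-\tilde\psi(u,\cdot)\|_{L^1}\le2^{-D}+\one_{|u|>R},\qquad\|\tilde\psi(u,\cdot)\|_{L^1}\le2 .
\]
Let $|A|<\ell$. Given $X$, the vector $Y_A$ has density $\prod_{j\in A}\psi(f_j(X),y_j)$. Replace the factors by $\tilde\psi$ one at a time. By~\eqref{eq:mom}, tameness and Cauchy--Schwarz, this changes $\E_f[X^Ih_A(Y)]$ by at most $2\ell(4R)^\ell e^{-R^2/8}$. The resulting quantity is a linear combination of the truncated moments
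\begin{equation}\label{eq:trunc}
\E_f\Bigl[X^I\prod_{j\in A}f_j(X)^{r_j}\one_{|f_j(X)|\le R}\Bigr],\qquad0\le r_j<D .
\end{equation}
The coefficients do not depend on $f$, and their absolute values sum to at most $(2C_\sigma)^\ell$.

\textit{Step 2 (Counting).} Each moment~\eqref{eq:trunc} involves at most $2\ell$ vertices of the graph in (A3). It factorizes over the connected components of this vertex set, and each factor is a moment of the same form. Each factor has absolute value at most $R^\ell R^{D\ell}\le e^{R^5}$. Let $\Lambda(f)$ list all the connected moments, rounded down to multiples of $e^{-R^7}$.

A connected set of $v$ vertices is traced by a walk of length less than $2v$, and each vertex carries an exponent less than $D$. By (A4), the number of entries in the list is at most
\[
2\ell(d+m)\Delta^{4\ell}D^{2\ell}\le2\ell(d+m)(\Delta R)^{8\ell}\le2\ell N^{0.081}.
\]
Each entry has at most $e^{2R^7}$ possible values. So $\Lambda$ has at most $\exp(N^{1/8})$ values, including $\bot$.

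\textit{Step 3 (Comparison).} If $\Lambda(f)=\Lambda(f')\ne\bot$, the moments~\eqref{eq:trunc} of $f$ and $f'$ differ by at most $2\ell e^{2\ell R^5}e^{-R^7}\le e^{-R^6}$. Summing over the sets $A$ bounds the difference in the statement by
\[
(m+1)^\ell\bigl(4\ell(4R)^\ell e^{-R^2/8}+(2C_\sigma)^\ell e^{-R^6}\bigr).
\]
This is at most $N^{-\ell}$, because $e^{-R^2/8}\le N^{-12\ell}$.
\end{proof}

Call a value $\lambda\ne\bot$ \emph{regular} if $\PP(\Lambda=\lambda)\ge\exp(-2N^{1/8})$. Then
\begin{equation}\label{eq:regular}
\PP(\Lambda\text{ is not regular})\le2me^{-R^2/4}+\exp(-N^{1/8})\le1/N .
\end{equation}
Let $\PP_\lambda$ be the law of $f$ given $\Lambda=\lambda$. If $\lambda$ is regular, Lemma~\ref{lem:high} holds under $\PP_\lambda$ with failure probability at most $\exp(2N^{1/8}-N^{1/4})\le\exp(-N^{1/5})$.

\begin{lemma}[A Gradient Step Reveals Only the Summary]\label{lem:step}
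Suppose that $b\nu\ge N$. Fix a regular $\lambda$ and a reverse predictor with its Jacobian. Let $K_f$ be the law of the answer~\eqref{eq:answer}. If $f$ and $f'$ are independent with law $\PP_\lambda$, then
\[
\E\,\mathrm{TV}(K_f,K_{f'})\le\nu^{-1}N^{-\ell/200}.
\]
\end{lemma}

\textit{Why this matters.} The fluctuations of a mini-batch gradient carry information that its mean does not. The lemma controls the whole distribution of the answer, and the bound does not depend on the number of parameters.

\begin{proof}
\textit{Step 1 (Scalar tests).} Fix a monomial $X^I$ of degree at most $\ell$. For a bounded function $v$, put
\[
\mathcal T_Iv=\E_f[X^Iv(Y)]-\E_{f'}[X^Iv(Y)].
\]
Suppose $|v|\le1$. Apply Lemma~\ref{lem:low} to $v^\lo$, and apply Lemma~\ref{lem:high} with $s=\ell$ to $v^\hi$ under both $f$ and $f'$. Since $9R^\ell(4m)^\ell N^{-\ell/64}\le N^{-\ell/80}$, we get
\begin{equation}\label{eq:scalar}
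\PP\bigl(|\mathcal T_Iv|>3N^{-\ell/80}\bigr)\le2\exp(-N^{1/5}).
\end{equation}
Also $|\mathcal T_Iv|\le2R^\ell$ always. Hence $\mathcal T_I$ maps bounded functions to square-integrable functions of $(f,f')$ with norm at most $N^{-\ell/100}$.

\textit{Step 2 (Vector tests).} Let $v$ take values in the unit ball of a Euclidean space of any dimension. Applying (F3) to its coordinates gives
\begin{equation}\label{eq:vector}
\E|\mathcal T_Iv|\le2N^{-\ell/100}.
\end{equation}

\textit{Step 3 (One sample).} Put $\beta=1/(b\nu)\le1/N$. After division by $\nu B$, the answer is $u_1+\dots+u_b+\xi$, where the $u_s$ are independent copies of
\[
u=\beta\sum_{i=0}^dX_i\,v_i(Y),\qquad v_0=J^\top h/B,\qquad v_i=-J^\top e_i/B\quad(i\ge1).
\]
Here $e_i$ is the $i$th basis vector, and $|v_i|\le1$ for all $i$. The tensor $u^{\otimes r}$ is $\beta^r$ times a sum of $(d+1)^r$ terms $X^Iv(Y)$ with $|v|\le1$. The density of $u+\xi$ is $\E_f\varphi(z-u)$. Expand it by (F2) with $D=\ell$. Use~\eqref{eq:vector} for the terms with $1\le r<\ell$, and use~\eqref{eq:mom} for the remainders. The expected $L^1$ distance between the densities under $f$ and $f'$ is then at most
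\[
2N^{-\ell/100}\sum_{r\ge1}\bigl(\beta(d+1)\bigr)^r+2\bigl(\beta(d+1)R\bigr)^\ell\le\beta N^{-\ell/200}.
\]

\textit{Step 4 (The batch).} Switch the $b$ samples from $f$ to $f'$ one at a time. Adding the other, independent, samples cannot increase total variation. The total expected distance is at most $b\beta N^{-\ell/200}$.
\end{proof}

\subsection{The Reverse Lower Bound}

\begin{theorem}[Reverse Training Stalls]\label{thm:lower}
Assume (A1)--(A4), $N\ge N_0(\sigma,M)$, $\nu\le1$ and $b\nu\ge N$. Let $h_1,h_2,\dots$ be the predictors of any gradient learner for the reverse task. Then for every $T$,
\[
\PP\Bigl(\min_{t\le T}\Loss(h_t)<1-N^{-1/100}\Bigr)\le\frac1N+\frac{2T}{\nu N^{\ell/200}} .
\]
\end{theorem}

\textit{Reading the bound.} The zero predictor has loss $1$. No learner improves on it appreciably until $T$ is of order $\nu N^{\ell/200}$.

\begin{proof}
By~\eqref{eq:regular}, at a cost of $1/N$ we may condition on a regular value $\Lambda(f)=\lambda$.

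\textit{Step 1 (A decoy run).} Consider a second run of the learner in which step $t$ is answered with data from a fresh mechanism $f^{(t)}\sim\PP_\lambda$. The history of this run before step $t$ is independent of the pair $(f,f^{(t)})$. So Lemma~\ref{lem:step} applies conditionally on that history. Give the true and decoy runs the same private randomness, and couple their answers optimally as long as their histories agree. By convexity of total variation, they first differ at step $t$ with probability at most $\nu^{-1}N^{-\ell/200}$.

\textit{Step 2 (Decoy predictors are useless).} A predictor $h$ of the decoy run is independent of $f$, so we may treat it as fixed. Let a tilde denote clipping to $[-R,R]$, and let $g$ be coordinate $i$ of $h$. Apply Lemma~\ref{lem:high} under $\PP_\lambda$ with $s=1$, $w=X_i$ and $H=(\tilde g-\int\tilde g\,d\gamma)/(2R)$. Since $\E X_i=0$, we obtain
\[
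\E_f[X_i\,\tilde g(Y)]\le18RN^{-1/64}
\]
except with probability $\exp(-N^{1/5})$. Clipping is a contraction, and $\|X_i-\tilde X_i\|_2\le1/N$ by (A1). Therefore, in $L^2(\PP_f)$,
\[
\|g-X_i\|_2\ge\|\tilde g-\tilde X_i\|_2\ge\|\tilde g-X_i\|_2-\frac1N\ge\bigl(1-36RN^{-1/64}\bigr)^{1/2}-\frac1N .
\]
So $\Loss(h)\ge1-N^{-1/100}$, except with probability $d\exp(-N^{1/5})\le N^{-\ell/200}$. Summing both failure probabilities over $t\le T$ completes the proof.
\end{proof}

Gaussian perturbations can eventually be averaged away. Worst-case errors cannot, and they give a much stronger bound.

\begin{corollary}[Worst-Case Gradient Errors]\label{cor:adv}
Assume (A1)--(A4) and $N\ge N_0(\sigma,M)$. Replace~\eqref{eq:answer} by the population gradient with an error of at most $\nu B$ in each coordinate, where $\nu\ge N^{-\ell/200}$. The errors can be chosen so that any learner with at most $\exp(N^{1/6})$ parameters has reverse loss at least $1-N^{-1/100}$ for $\exp(N^{1/6})$ steps, with probability at least $1-2/N$.
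\end{corollary}

\begin{proof}
Condition on a regular $\lambda$, and consider the decoy run that answers step $t$ with the exact population gradient under $f^{(t)}$. By~\eqref{eq:scalar}, each coordinate of this answer is within $3(d+1)N^{-\ell/80}B\le\nu B$ of the true one, except with probability $2(d+1)\exp(-N^{1/5})$. Take a union bound over steps and coordinates, and apply Step~2 above. The oracle gives the decoy answer whenever it is valid, and the true gradient otherwise.
\end{proof}

\begin{remark}[Advice]
Both results remain true if the learner is also given any $N^{1/8}$ bits of information about $f$. Append these bits to $\Lambda$; the probability of a non-regular value is still at most $1/N$. The advice could contain tuned hyperparameters, or the means and variances used to z-score $Y$, to many digits.
\end{remark}

\subsection{The Asymmetry Theorem}

\begin{theorem}[Superpolynomial Asymmetry]\label{thm:main}
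Fix $\sigma\in(0,1)$ and $K\ge100$. Consider the sparse model, with $e^{-Kk}\le\nu\le e^{-100k}$ and $b\ge e^k/\nu$. As $k\to\infty$, each of the following holds with probability $1-o(1)$ over the mechanism and the training run.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The forward floor is $\sigma^2$, and the reverse floor is $o(1)$.
\item Algorithm~\ref{alg} reaches forward loss at most $\sigma^2+e^{-3k}$ within $e^{20k}$ steps, training at most $e^{20k}$ parameters.
\item Any given gradient learner has reverse loss at least $1-2^{-k/800}$ at each of its first $\exp(ck^2/\log k)$ steps. Here $c>0$ is absolute, and the probability bound is uniform over learners.
\end{enumerate}
In particular, at every fixed threshold $\tau\in(\sigma^2,1)$, Algorithm~\ref{alg} run in both directions satisfies
\[
\Tf\le e^{20k}\qquad\text{and}\qquad\Tr\ge e^{ck^2/\log k}
\]
with probability $1-o(1)$.
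\end{theorem}

\textit{Reading the bound.} Take $k=\Theta(\log d)$ and $b=\lceil e^k/\nu\rceil$. Forward training then uses polynomial time and polynomially many samples, while reverse training needs $d^{\Omega(\log d/\log\log d)}$ steps. For this batch size, $\nu$ is far smaller than the sampling scale $b^{-1/2}$. Under worst-case errors the proof of (ii) is unchanged, and Corollary~\ref{cor:adv} raises the reverse bound to $\exp(d^{\Omega(1)})$ steps for models of up to that size.

\begin{proof}
Parts (i) and (ii) are proved in \S\ref{sec:floor} and \S\ref{sec:forward}. For (iii), put
\[
N=2^{k/8},\qquad\Delta=2k^{11},\qquad\ell=\Bigl\lfloor\frac{\log N}{100\log(\Delta\log N)}\Bigr\rfloor=\Theta(k/\log k).
\]
Conditions (A1) and (A4) hold for large $k$. For (A3), join two variables if they depend on a common coordinate of $X$. Each cause has at most $k^{10}$ children, so all degrees are at most $\Delta$.

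For (A2), take $s\le\ell$ distinct effects. Each has at least $k-\ell\log k\ge k/2$ parents that it shares with none of the others. For every real $z$ we have $\E e^{-(X_i-z)^2/2}\le2^{-1/2}$. Independence of the coordinates gives
\[
\E\prod_{t\le s}\kappa_{j_t}(X,z_t)\le2^{-sk/4}=N^{-2s},
\]
and Markov's inequality gives (A2).

Finally $b\nu\ge e^k\ge N$. Apply Theorem~\ref{thm:lower} with $T=\lfloor\nu N^{\ell/200-1}\rfloor$. The failure probability is at most $3/N$, and $T\ge\exp(ck^2/\log k)$ for large $k$.
\end{proof}

The sparse mechanisms need not be injective. The next theorem shows that the asymmetry also occurs for nonlinear, Lipschitz and injective mechanisms, as assumed in~\cite{tamim}. It needs neither sparsity nor pruning.

\begin{theorem}[Injective Polynomial Mechanisms]\label{thm:poly}
There are absolute constants $c,p_0>0$ with the following property. Fix $\sigma\in(0,1)$ and an odd $p\ge p_0$. Let $X$ be uniform on the sphere of radius $\sqrt d$, let $m=d^2$, and let
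\[
f_j(x)=d^{-p/2}\langle G_j,x^{\otimes p}\rangle,
\]
where the tensors $G_j$ have independent standard Gaussian entries. Take $\nu=d^{-5p}$, $b\ge d^{6p}$ and a fixed $\tau\in(\sigma^2,1)$. Then $f$ is almost surely injective on the sphere. As $d\to\infty$, with probability $1-o(1)$, the reverse floor is $o(1)$, SGD on polynomial features has $\Tf\le d^{p+1}+1$, and any given gradient learner has $\Tr\ge d^{cp^2}$.
\end{theorem}

The proof is in \S\ref{sec:poly}.

\subsection{Boundary Conditions}\label{sec:boundary}

\textbf{(1) The exponent is sharp.} On the parabola graph, a lookup table solves the reverse task in $\exp(O(k^2\log^3k))$ steps (Proposition~\ref{prop:sharp}). The best reverse convergence time on that graph is therefore $\exp(k^{2+o(1)})$.

\textbf{(2) Exact gradients remove the lower bound.} First observe that the fitted forward model is enough to solve the reverse task. Replace $\rho f$ in~\eqref{eq:anm} by the predictor from Theorem~\ref{thm:main}(ii). The resulting law of $(X,Y)$ is within Kullback--Leibler divergence $me^{-3k}/(2\sigma^2)$ of the true law, so the total variation distance is $o(1)$. Clip $X$ at a slowly growing level and take its posterior mean in the fitted model. By Theorem~\ref{thm:main}(i), this predictor has true reverse loss $o(1)$.

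Now let $b=1$ and $\nu=0$. The gradient of $h(y)=\theta+\Theta\tanh(y)$ at zero reveals the sample $(X,Y)$. A reverse learner can then simulate forward training in $e^{O(k)}$ steps and compute the posterior mean. Some limit on gradient precision is thus necessary in a theorem about all learners, in agreement with~\cite{as,akmss}.

\textbf{(3) Scalar variables can behave differently.} The floor ordering used in~\cite{tamim} is not always true. Let $X$ be logistic and $Y=X+\varepsilon$ with Gaussian $\varepsilon$. After z-scoring, the best linear reverse predictor has loss equal to the forward floor. By Tweedie's formula, $\E[X\mid Y]$ is affine only if $Y$ is Gaussian. So some bounded Lipschitz reverse predictor does strictly better. By continuity, this persists for the nonlinear injective mechanism $x+\delta\tanh x$ with small $\delta>0$. At a threshold between the two floors, the forward network never converges.

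\section{Mathematical Proofs: The Supporting Theorems}\label{sec:support}

\subsection{SGD on Bounded Features}

All the upper bounds use one routine estimate. Write $\mathcal E(\theta)=\Loss(h_\theta)-\Loss^*$.

\begin{lemma}\label{lem:sgd}
Let $h_{\theta,j}(u)=\theta_j\cdot\phi_j(u)$ for $j\le n$, with $|\phi_j|\le1$ and $P$ parameters in total. Suppose $\E|V|^2=n$. Run $T$ updates of SGD with step size $1$ from $\theta=0$, averaging $r$ answers for each update. Put $\epsilon=(b^{-1/2}+\nu\sqrt P)/\sqrt r$ and assume $\epsilon T\le1$. Then for any $\theta^*$, which may depend on $f$ and on the features,
\[
\E\,\mathcal E(\theta^{(T)})\le2\,\E\,\mathcal E(\theta^*)+\frac{2\,\E|\theta^*|^2}{nT}+16\epsilon^2T^4 .
\]
\end{lemma}

\begin{proof}
Given $f$ and the features, $F=n\mathcal E/2$ is a convex quadratic with Hessian at most $I$. The exact gradient descent iterates $\bar\theta^{(t)}$ satisfy the standard bound $F(\bar\theta^{(T)})\le F(\theta^*)+|\theta^*|^2/(2T)$. The exact update map is $1$-Lipschitz, and $|\nabla F(0)|^2\le\E_f|V|^2$.

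Let $\|\cdot\|$ be the $L^2$ norm over all randomness, and put $a_t=\|\theta^{(t)}\|+\sqrt n$. A single-sample gradient has length at most $|\theta|+|V|$, and $B\le1+|\theta|$. So the gradient error at update $t$ has norm at most $\epsilon a_t$. It follows that $a_{t+1}\le(1+\epsilon)a_t+\sqrt n$, and hence $a_t\le e(t+1)\sqrt n$ for $t\le T$. Summing the errors gives $\|\theta^{(T)}-\bar\theta^{(T)}\|\le e\epsilon T^2\sqrt n$. To finish, use $\mathcal E(\theta)\le2\mathcal E(\bar\theta)+2|\theta-\bar\theta|^2/n$.
\end{proof}

\subsection{Forward Convergence: Proof of Theorem~\ref{thm:main}(ii)}\label{sec:forward}

\textit{Step 1 (Pruning finds the parents).} Entry $(j,i)$ of the first answer has mean $-g_{ji}$, where $g_{ji}=\E_f[Y_j\tanh X_i]$. If $i\notin S_j$, then $g_{ji}=0$. If $i\in S_j$, then $g_{ji}$ is a centered Gaussian function of $f$ with variance $\rho^2c_*3^{-(k-1)/2}$. Here, for independent standard Gaussians $Z$ and $Z'$,
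\[
c_*=\E\bigl[\tanh Z\,\tanh Z'\,e^{-(Z-Z')^2/2}\bigr]=\sum_{r\ge0}\frac{\bigl(\E[Z^re^{-Z^2/2}\tanh Z]\bigr)^2}{r!}>0 .
\]
So $\PP(|g_{ji}|\le2e^{-3k})=O(e^{-2k})$ for each parent. Each entry of the answer has mean squared error at most $1/b+\nu^2d$, and there are $dm\le e^k$ entries. Chebyshev's inequality and a union bound give $\hat S_j=S_j$ for all $j$, with probability $1-o(1)$. It therefore suffices to analyze the training stage with the true parent sets.

\textit{Step 2 (A short expansion).} As a function of its $k$ parents, $f_j$ can be realized as
\[
f_j(z)=e^{-|z|^2/2}\sum_{\alpha\in\mathbb N^k}\xi_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},
\]
with independent standard Gaussians $\xi_\alpha$. Let $F_j$ keep the terms of total degree at most $20k$. The variance of the remainder at $z$ is the probability that a Poisson variable with mean $|z|^2$ exceeds $20k$. A Chernoff bound gives
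\[
\E\bigl(f_j(X_{S_j})-F_j(X_{S_j})\bigr)^2\le(4/5)^{20k}\,\E e^{|X_{S_j}|^2/4}=(4/5)^{20k}2^{k/2}\le e^{-4k}.
\]
The squared norm of $F_j$ in the reproducing kernel Hilbert space of $\kappa_j$ is at most the sum of the retained $\xi_\alpha^2$. This sum has mean $\binom{21k}{k}\le e^{15k}$.

\textit{Step 3 (Random features).} Put $\chi_\omega(z)=(\cos(\omega\cdot z),\sin(\omega\cdot z))$. For standard Gaussian $\omega$ we have $\kappa_j(z,z')=\E_\omega[\chi_\omega(z)\cdot\chi_\omega(z')]$. Hence $F_j(z)=\E_\omega[\zeta_j(\omega)\cdot\chi_\omega(z)]$ for a function $\zeta_j$ whose $L^2$ norm is the Hilbert norm of $F_j$. Set $\theta_j^*=\rho W^{-1/2}(\zeta_j(\omega_a))_{a\le W}$. Then $\theta_j^*\cdot\phi_j$ is an average of $W$ independent unbiased estimates of $\rho F_j$. Thus
\[
\E|\theta_j^*|^2\le e^{15k},\qquad\E\,\mathcal E(\theta^*)\le2e^{-4k}+2e^{15k}/W\le4e^{-4k}.
\]
Apply Lemma~\ref{lem:sgd} with $T=W$, $r=1$ and $P=2mW\le e^{20k}$, so that $\epsilon\le2e^{-50k}$. The expected excess loss is $O(e^{-4k})$. By Markov's inequality, it is at most $e^{-3k}$ with probability $1-o(1)$. \qed

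\subsection{The Loss Floors: Proof of Theorem~\ref{thm:main}(i)}\label{sec:floor}

The forward floor is $\sigma^2$ by~\eqref{eq:anm}. For the reverse floor we use a random coding argument. Put
\[
\delta(x,x')=\frac1m\sum_j\bigl(1-\kappa_j(x,x')\bigr).
\]

\begin{lemma}\label{lem:decode}
Let $m\to\infty$, and let $\Gamma$ be a fixed finite set with $\log|\Gamma|=o(m)$. Suppose that $\min_{x\in\Gamma}\delta(X,x)\to0$ in probability. If $\hat x$ minimizes $|Y-\rho f(x)|$ over $\Gamma$, then $\delta(X,\hat x)\to0$ in probability. This remains true if $Y$ is first rounded to a grid of mesh $o(1)$.
\end{lemma}

\begin{proof}
Condition on $X$ alone and fix $x\in\Gamma$. The variables $Y_j-\rho f_j(x)$ are independent centered Gaussians with variances $\sigma^2+2\rho^2(1-\kappa_j(X,x))\le4$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$,
\[
m^{-1}|Y-\rho f(x)|^2=\sigma^2+2\rho^2\delta(X,x)+o(1)
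\]
uniformly over $\Gamma$. Rounding changes $m^{-1/2}|Y-\rho f(x)|$ by $o(1)$, so the estimate survives it. The claim follows by comparing $\hat x$ with a minimizer of $\delta(X,\cdot)$.
\end{proof}

In the sparse model, let $\Gamma$ consist of the points of $k^{-1}\mathbb Z^d$ of length at most $2\sqrt d$. Comparing volumes gives $\log|\Gamma|=O(d\log k)=o(m)$. With probability $1-o(1)$, the lattice point nearest to $X$ lies in $\Gamma$, and it satisfies $\delta(X,x)\le1/k$. So Lemma~\ref{lem:decode} applies.

For each $i\in S_j$ we have $1-\kappa_j(x,x')\ge1-e^{-(x_i-x_i')^2/2}$. Average this over $i\in S_j$ and over $j$. Since all causes have equally many children,
\[
\delta(X,\hat x)\ge\frac1d\sum_i\bigl(1-e^{-(X_i-\hat x_i)^2/2}\bigr).
\]
Thus $X_i-\hat x_i\to0$ in probability for a uniformly random index $i$. Clip the coordinates of $\hat x$ at a level that tends to infinity slowly enough. The resulting predictor has loss $o(1)$ on average over $f$, and Markov's inequality finishes the proof. \qed

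\subsection{Polynomial Mechanisms: Proof of Theorem~\ref{thm:poly}}\label{sec:poly}

Here $\kappa_j(x,x')=(x\cdot x'/d)^p$ for every $j$.

\textit{Injectivity.} Since $p$ is odd, $x\ne x'$ implies $x^{\otimes p}\ne x'^{\otimes p}$. The equation $f(x)=f(x')$ then imposes $m$ independent linear conditions on $(G_j)_j$. The pairs $(x,x')$ form a set of dimension $2(d-1)<m$. So the non-injective maps form a semialgebraic set of positive codimension, which has probability zero.

\textit{Reverse floor.} Let $\Gamma$ be a $1$-net of the sphere with $\log|\Gamma|=O(d\log d)=o(m)$. Lemma~\ref{lem:decode} gives $(X\cdot\hat x/d)^p\to1$ in probability. Since $p$ is odd, the bounded quantity $|X-\hat x|^2/d$ tends to zero in probability, and hence in mean.

\textit{Forward time.} Use the unit-length features $\phi_j(x)=d^{-p/2}x^{\otimes p}$ and the comparator $\theta^*_j=\rho G_j$. Apply Lemma~\ref{lem:sgd} with $T=d^{p+1}$, $r=1$ and $P=d^{p+2}$, so that $\epsilon\le2d^{-3p}$. The expected excess loss is $O(1/d)$.

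\textit{Reverse time.} Put $N=d^{p/4}$, $\Delta=d+m$ and $\ell=\lceil p/1000\rceil$. For $p>8000$ and large $d$, conditions (A1), (A3) and (A4) hold with an absolute $M$. The event in (A2) requires $|X\cdot z_1|/d>d^{-1/4}$. By concentration on the sphere, this has probability at most $2e^{-\sqrt d/2}\le N^{-\ell}$. Theorem~\ref{thm:lower} gives $\Tr\ge\nu N^{\ell/200-1}$ with probability at least $1-3/N$. For $p\ge p_0$, this bound is at least $d^{cp^2}$. \qed

\subsection{Sharpness of the Exponent}

\begin{proposition}\label{prop:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, on the parabola graph some gradient learner reaches reverse loss $o(1)$ in $\exp(O(k^2\log^3k))$ steps, with probability $1-o(1)$.
\end{proposition}

\begin{proof}
Here $m=O(k^2\log^2k)$. Cover the ball of radius $2\sqrt m$ in $\RR^m$ by $L=e^{O(m\log k)}$ grid cubes of side $1/k$, and use their indicators as features. The vector $Y$ lies in this ball with probability $1-o(1)$. Let $\theta^*$ store the clipped decoder of \S\ref{sec:floor}, evaluated at the center of each cube. If the clipping level is at most $k$ and grows slowly enough, Lemma~\ref{lem:decode} shows that $\theta^*$ has expected loss $o(1)$. Also $|\theta^*|^2\le dLk^2$.

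Apply Lemma~\ref{lem:sgd} with $P=dL$, $T=Lk^3$ and $r=T^5$. Then $\epsilon^2T^4\le4L/T$, so all three terms in its bound are $o(1)$. The number of steps is $rT=e^{O(m\log k)}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{What the Results Mean}

In Theorem~\ref{thm:main} the effect determines the cause almost exactly, and the reverse learner may use models large enough to represent the decoder. The obstacle is that its gradients do not tell it which decoder to build. This supports the claim in~\cite{tamim} that a convergence gap can be independent of the architecture, although the reason differs from the one proposed there. Comparing floors would select the wrong direction in these models.

The results also give a precise case of the thesis of~\cite{kilbertus}. With unlimited computation, $e^{O(k)}$ forward gradients suffice to solve the reverse task by inverting the learned model. With the same computation, $e^{ck^2/\log k}$ reverse gradients do not.

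\subsection{Limitations}

\textbf{(1) Asymptotics.} The constants are far from optimal, and the theorems say nothing at practical values of $k$. We report no experiments.

\textbf{(2) The training protocol.} The lower bound needs the squared loss, large fresh batches and a small perturbation. It does not cover objectives that feed the cause into the reverse network, such as autoregressive or diffusion losses.

\textbf{(3) The mechanisms.} Condition (A2) requires values at independent inputs to be almost uncorrelated. It excludes mechanisms with a substantial linear part. The theorems therefore do not justify CCA as a test for arbitrary data.

\section{Conclusion}

For random high-dimensional mechanisms, squared-loss training is provably faster in the causal direction. Reverse gradients miss high-order interactions, low-order interactions depend on a short summary, and that summary does not help to predict the cause. The resulting gap is superpolynomial, holds against every architecture and optimizer, and needs no unproved hardness assumption. It remains open whether standard networks show the same gap when the only noise comes from small mini-batches.

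\end{document}
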